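# The Price of Ratio Bias: Minimax Simulation Budgets for Likelihood-Free Parameter Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a maximum likelihood estimate can be computed from $B$ simulation runs, when a run gives only unbiased, possibly negative, estimates of one observation's likelihood $p_t$ and its gradient. Suppose the second moment of a run is bounded by a known concave function $\phi(p_t)$, such as a constant, and let $\rho_t=\sqrt{\phi(p_t)}/p_t$. For strongly concave log-likelihoods with bounded scores, the minimax error with $T$ observations has order

$$\frac1T\sum_{t=1}^T\min\Big\{1,\frac{\rho_t}{\sqrt B}\Big\}.$$

The upper and lower bounds match up to universal constants, in every dimension and for every profile of likelihood values. The optimal algorithm needs no lower bound on the likelihood. It uses a new unbiased score estimator whose expected cost and variance are both $O(\rho_t)$. The same construction gives an unbiased log-likelihood estimator with the same orders. Methods that fix their allocation of runs in advance can be polynomially slower.

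## 1 Introduction

Many stochastic models are easy to simulate but have no computable likelihood. Often one run of the simulator still yields unbiased estimates of the density $p(y;\theta)$ and its gradient, for example through the generalized likelihood ratio (GLR) method (Peng et al., 2018, 2020). Maximum likelihood estimation (MLE) and variational posterior density estimation (PDE) both need the score $\nabla_\theta p/p$. Dividing one estimate by the other introduces ratio bias.

Li, Lin and Peng (2024) remove this bias with a nested multi-time-scale (NMTS) stochastic approximation (SA), which keeps one score tracker for each observation and each outer sample. Their $\mathbb L^1$ error bound is $O(k^{-1/3})$ after $k$ iterations, plus $O(M^{-1/2})$ when $M$ outer samples are frozen. They assume that all likelihood values exceed a constant $\epsilon>0$.

This leaves open how much simulation the problem itself requires. The difficulty is concentrated in the constant $\epsilon$. Large data sets contain unlikely observations, where the noise of a run can dwarf the likelihood. If the noise is $\rho$ times the likelihood, it can take about $\rho^2$ runs just to see that the denominator is positive. One might therefore expect the cost to be governed by the maximum or the mean of $\rho^2$.

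We show that it is governed by the truncated mean of $\rho$ displayed in the abstract. Each summand there is the accuracy that one score would have if its observation received *all* $B$ runs. A single budget, shared adaptively, is thus as good in the worst case as a full budget for every observation.

Our contributions are the following.

- **A balanced unbiased estimator.** A random walk on the integers turns signed samples with two moments into an exactly unbiased score. Its expected cost and variance are both $O(\rho)$, although $\rho$ is unknown (Theorem 1). The same holds for the log-likelihood (Theorem 8).
- **The minimax rate.** Single-time-scale SA with this estimator attains the rate above under a hard budget, and no algorithm does better (Theorems 2–5). The upper bound also covers PDE, without freezing any outer samples.
- **Two separations.** The rate can deteriorate polynomially if runs are allocated in advance, or if no noise bound $\phi$ is known (Propositions 6 and 7).

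Section 2 discusses earlier work, and Section 3 gives the algorithms. Section 4 states the main results, Section 5 treats the log-likelihood, and Section 6 works out examples. Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

**Likelihood-free parameter estimation.** Our setting and moment conditions come from Peng et al. (2020) and Li, Lin and Peng (2024). The latter also prove a central limit theorem for fixed data. For discrete outputs, simulating until the observation is reproduced gives unbiased scores (Hajivassiliou and McFadden, 1998) and log-likelihoods (DeGroot, 1959; van Opheusden et al., 2020). Lee et al. (2026) combine such scores with SA. There $\rho^2=1/p$, and waiting for a match costs $\rho^2$ runs on average.

**Unbiased functions of a mean.** Randomized truncation (Rhee and Glynn, 2015) has been applied to Taylor series by Blanchet, Chen and Glynn (2015), Moka et al. (2019) and Chopin et al. (2024). These are the closest estimators to ours. Their finite-variance conditions involve the unknown mean and lead to an expected cost of order at least $\rho^2$. Chopin et al. note that tuning by a pilot run cannot guarantee finite variance.

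Multilevel estimators (Blanchet and Glynn, 2015; Goda et al., 2022; He et al., 2022) avoid this tuning. For likelihood-free variational inference, He et al. assume positive samples and a joint relative moment of order above two. Unlike us, they need no known noise bound.

**Adaptive allocation.** When variances are known, the best allocation is proportional to standard deviations (Neyman, 1934). Xiong et al. (2025) apply this principle to log-probability objectives. Adaptive inner sampling for other nested problems is studied by Broadie et al. (2011), Giles and Haji-Ali (2019), Lee and Valiant (2021) and Nguyen (2027). Lee and Valiant also use a random walk to abandon most scenarios early.

Our estimator draws on Russian roulette and splitting (Kahn and Harris, 1951) and on reflected random walks (Feller, 1971). Our lower bounds use Le Cam's two-point method (Tsybakov, 2009), localized at a given instance as in Chatterjee et al. (2016).

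## 3 Problem Setting and Algorithm Design

### 3.1 Maximum Likelihood Estimation

Let $z$ denote a scenario with distribution $\mu$, from which we can sample. In MLE, $\mu$ is uniform on the $T$ observations, and the goal is to find the maximizer $\theta^*$ over $\Theta\subset\mathbb R^d$ of

$$L(\theta)=\int\log p(z;\theta)\,\mu(dz).$$

Any other $\mu$ for which $L$ is finite is allowed too. A *run* at $(z,\theta)$ returns a fresh random pair $(G_1,G_2)\in\mathbb R^d\times\mathbb R$ with $\mathbb EG_2=p(z;\theta)>0$. We write

$$s(z;\theta)=\frac{\mathbb EG_1}{\mathbb EG_2},\qquad F(\theta)=\int s(z;\theta)\,\mu(dz).$$

In MLE, $\mathbb EG_1=\nabla_\theta p$, so $s$ is the score and $F=\nabla L$.

A *noise envelope* is a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$ such that $\phi(x)/x$ is nonincreasing. Every positive concave function on $(0,\infty)$ qualifies.

**Assumption 1.** For a known envelope $\phi$ and some $S>0$, at every $(z,\theta)$,

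$$\mathbb EG_2^2\le\phi(p),\qquad \mathbb E\|G_1\|^2\le S^2\phi(p),\qquad \|s\|\le S.$$

The conditions of Li, Lin and Peng are bounded second moments and $p\ge\epsilon$. They imply Assumption 1 with a constant $\phi$.

Define the relative noise $\rho(x)=\sqrt{\phi(x)}/x$. Assumption 1 gives $\rho(p)\ge1$. The envelope properties give

$$\sqrt\lambda\,\rho(x)\le\rho(x/\lambda)\le\lambda\rho(x)\qquad(\lambda\ge1).\tag{1}$$

Hence $\rho$ is a decreasing bijection of $(0,\infty)$, and we can define

$$w(r)=\frac1{8\sqrt{\phi(\rho^{-1}(r))}}=\frac1{8r\rho^{-1}(r)}.\tag{2}$$

For $\phi\equiv\sigma^2$ this is the constant $1/(8\sigma)$. For $\phi(x)=x$ it is $r/8$.

> **Algorithm 1 (Residual walk).** Input: $(z,\theta)$ and a cap $N\in\{1,2,\dots,\infty\}$.
>
> 1. Set $R_0=1$ and $D_0=0$.
> 2. At step $n$, make a run $(G_{1,n},G_{2,n})$. Independently draw $U_n$ uniform on $(0,1)$ and a fair sign $\varepsilon_n$. Set
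> $$W_n=\operatorname{sgn}(R_{n-1})\,w(|R_{n-1}|),\qquad D_n=D_{n-1}+W_nG_{1,n},$$
> $$R_n=\lfloor R_{n-1}-W_nG_{2,n}+U_n\rfloor+\varepsilon_n.$$
> 3. Stop at time $\tau\wedge N$, where $\tau=\inf\{n:R_n=0\}$. Output $D=D_{\tau\wedge N}$.

The integer $R_n$ counts how many copies of the score are still missing from $D_n$. More precisely, $D_n+sR_n$ is a martingale that starts at $s$. When $R_n$ reaches zero, nothing is missing. If it jumps past zero, the weights change sign and the excess is paid back.

The fair signs control the cost. Heuristically, they end most walks early, and only a fraction $1/\rho$ last the $\rho^2$ steps needed to feel the drift.

> **Algorithm 2 (Residual walk SA).** Input: a budget $B\ge8$, a curvature constant $m>0$ and $\theta_0\in\Theta$.
>
> 1. Set $N=\lfloor B/8\rfloor$.
> 2. At iteration $k$, draw $z_k\sim\mu$. Let $D^{(k)}$ be the output of Algorithm 1 at $(z_k,\theta_{k-1})$ with cap $N$. Set
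> $$\theta_k=\Pi_\Theta\Big(\theta_{k-1}+\frac{D^{(k)}}{mk}\Big).$$
> 3. Stop after the first iteration $K$ at which the total number of runs reaches $7N$. Output $\theta_K$.

Here $\Pi_\Theta$ is Euclidean projection. Algorithm 2 never uses more than $B$ runs, and it stores $O(d)$ numbers.

### 3.2 Posterior Density Estimation

Let $\theta(u;\lambda)$ reparameterize a variational density $q_\lambda$, and let $p_0$ be the prior. Take $z=(u,t)$, where $u$ has the base distribution and $t$ is uniform on $\{1,\dots,T\}$. Make runs at $(Y_t,\theta(u;\lambda))$, and replace $G_1$ by

$$\nabla_\lambda\theta(u;\lambda)\,\big\{TG_1+(\nabla_\theta\log p_0-\nabla_\theta\log q_\lambda)\,G_2\big\}.$$

Then $F$ is the reparameterization gradient of the evidence lower bound. Algorithm 2 applies with $\lambda$ as its parameter, and it draws a new outer sample at every iteration.

## 4 Theoretical Results

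The letters $c$ and $C$ denote universal positive constants, and $\|\cdot\|_2$ is the $\mathbb L^2$ norm. The rates are expressed through

$$\mathcal E_B(\theta)=\int\min\Big\{1,\frac{\rho(p(z;\theta))}{\sqrt B}\Big\}\mu(dz),\qquad \bar{\mathcal E}_B=\sup_{\theta\in\Theta}\mathcal E_B(\theta).$$

### 4.1 The Score Estimator

**Theorem 1.** *Let Assumption 1 hold at $(z,\theta)$, and write $\rho=\rho(p)$. With $N=\infty$, Algorithm 1 satisfies*

$$\mathbb ED=s,\qquad \mathbb E\tau\le20\rho,\qquad \mathbb E\|D-s\|^2\le40S^2\rho.$$

*With $N<\infty$ and $n_N=\mathbb E(\tau\wedge N)$, it satisfies*

$$n_N\le20\min\{\rho,\sqrt N\},\qquad \mathbb E\|D-s\|^2\le9S^2n_N,\qquad\|\mathbb ED-s\|\le\frac{2Sn_N}{\sqrt N}.$$

The even split between cost and variance matters because the two are averaged separately over scenarios. An estimator with cost $\rho^2$ and variance $1$ gives the product $\int\rho^2d\mu$. Theorem 1 gives $(\int\rho\,d\mu)^2$, the order that Neyman allocation would achieve if all likelihood values were known.

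### 4.2 Convergence Rate Under a Fixed Budget

**Assumption 2.** The set $\Theta$ is closed and convex, $\theta^*\in\Theta$, and $\langle F(\theta),\theta-\theta^*\rangle\le-m\|\theta-\theta^*\|^2$ for all $\theta\in\Theta$.

This holds whenever $F$ is the gradient of an $m$-strongly concave function with maximizer $\theta^*$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $B\ge8$, Algorithm 2 satisfies*

$$\|\theta_K-\theta^*\|_2\le C\,\frac Sm\,\bar{\mathcal E}_B.$$

**Remark.** Suppose Assumption 1 holds with a known function $S(z)$ whose mean $\bar S$ is finite, as is natural for PDE with Gaussian $u$. Sample scenarios from $S(z)\mu(dz)/\bar S$ and multiply $G_1$ by $\bar S/S(z)$. This leaves $F$ unchanged, and Theorem 2 gives the bound

$$\frac Cm\sup_\theta\int S(z)\min\{1,\rho/\sqrt B\}\,d\mu.$$

So error $\delta$ costs $O(\delta^{-2})$ runs whenever $\sup_\theta\int S\rho\,d\mu<\infty$. The $\mathbb L^1$ bounds for NMTS give $O(\delta^{-3})$ for MLE and $O(\delta^{-5})$ for PDE.

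In MLE, only the likelihood values at $\theta^*$ matter to first order. Run Algorithm 2 with budget $\lfloor B/2\rfloor$ to obtain $\theta'$. Run it again with the same budget on $\Theta\cap\{\theta:\|\theta-\theta'\|\le1/S\}$, and call the output $\hat\theta$.

**Theorem 3.** *In MLE, under Assumptions 1 and 2, for $B\ge16$,*

$$\mathbb E\|\hat\theta-\theta^*\|\le C\frac Sm\mathcal E_B(\theta^*)+C\frac{S^3}{m^2}\bar{\mathcal E}_B^{\,2}.$$

*The last term is $o(\mathcal E_B(\theta^*))$ as $B\to\infty$.*

### 4.3 Lower Bound and Minimax Rate

An *instance* of MLE consists of a likelihood and a law for the runs. Algorithms may be randomized, may remember everything, and may choose each query $(z,\theta)$ adaptively. We prove a lower bound near any fixed reference likelihood $p$ of the following kind.

**Assumption 3.** We have $\|\nabla_\theta\log p\|\le S$ and $\rho(p)\ge1$. The function $L$ is $m$-strongly concave on the closed convex set $\Theta$, with maximizer $\theta^*$. There are a unit vector $v$, a radius $0<r\le1/(2S)$ and a number $\bar m$ such that, for $0\le t\le r$,

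$$\theta^*+tv\in\Theta,\qquad L(\theta^*+tv)\ge L(\theta^*)-\bar mt^2/2.$$

Necessarily $\bar m\ge m$. If $L$ is twice continuously differentiable and $\theta^*$ is interior, one can take $\bar m$ to be twice the smallest eigenvalue of $-\nabla^2L(\theta^*)$.

Call an instance *admissible* if it has three properties:

- its likelihood is within a factor $e^{1/8}$ of $p$;
- it satisfies Assumption 1 with $(4\phi,2S)$;
- its average log-likelihood is $m/2$-strongly concave.

The *error* of an algorithm on an instance is its mean distance from that instance's maximizer.

**Theorem 4.** *Under Assumption 3, for every $B\ge1$ there are two admissible instances, one of them with likelihood $p$, with the following property. Any algorithm that uses at most $B$ runs in expectation has, on one of the two, error at least*

$$\frac1{256\,\bar m}\min\{S\,\mathcal E_B(\theta^*),\,mr\}.$$

*This remains true if each run reveals $(G_1,G_2)$ at all $(z,\theta)$ simultaneously.*

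The last sentence covers the common practice of evaluating one simulated path at every observation. Even if that evaluation is free, it cannot improve the worst-case order.

Combining the upper and lower bounds gives our main result. It replaces the constant floor $\epsilon$ by an arbitrary function.

**Theorem 5 (Minimax rate).** *Fix $\mu,\phi,S,m$ and a positive function $q$ with $\int|\log q|\,d\mu<\infty$ and $\rho(q(z))\ge4$. Let $\Theta\subset\mathbb R^d$ be a closed ball of radius $r\le\min\{1/S,\,S/(4m)\}$. Let $\mathcal P$ be the class of MLE instances that satisfy Assumption 1, have $m$-strongly concave $L$, and obey $p(z;\theta)\ge q(z)$. Put*

$$\Delta_B=\min\Big\{r,\ \frac Sm\int\min\Big\{1,\frac{\rho(q(z))}{\sqrt B}\Big\}\mu(dz)\Big\}.$$

*Then, for every $B\ge8$,*

$$c\,\Delta_B\le\inf_{\hat\theta}\ \sup_{\mathcal P}\ \mathbb E\|\hat\theta-\theta^*\|\le C\,\Delta_B,$$

*where the infimum is over algorithms using at most $B$ runs. Algorithm 2 attains the upper bound without knowing $q$ or $S$.*

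In particular, the minimax error is $O(B^{-1/2})$ if and only if $\int\rho(q)\,d\mu<\infty$. On larger parameter sets, Theorems 3 and 4 match for large $B$ up to a factor $C\bar m/m$.

### 4.4 The Roles of Adaptivity and of the Envelope

In this subsection $\mu$ is uniform on $T$ observations, and each evaluation of a run at an observation costs one unit.

Call an algorithm *preassigned* if its list of queried observations is drawn independently of the outputs of the runs. It may still choose $\theta$ adaptively. This class contains NMTS and plug-in SA. It also contains SA with Taylor or multilevel estimators whose truncation levels are drawn independently of the outputs.

**Proposition 6.** *Let Assumption 3 hold. For $x\ge1$, let $\pi(x)$ be the fraction of observations with $\rho(p(z;\theta^*))\ge x$. Any preassigned algorithm with expected cost at most $B$ has error at least*

$$\frac1{256\,\bar m}\min\Big\{S\pi(x),\ Sx\sqrt{\pi(x)/B},\ mr\Big\}$$

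*on some instance that is admissible up to a relabeling of the observations.*

Next we show that a small average relative noise is not enough if no envelope is known.

**Proposition 7.** *Let Assumption 3 hold, with $T\ge2$ and $B=T^3$. Consider instances with scores bounded by $2S$ and with $m/2$-strongly concave average log-likelihood. Suppose runs are noise-free except at one unknown observation, where $\|G_2\|_2\le T\,\mathbb EG_2$ and $\|G_1\|_2\le2ST\,\mathbb EG_2$. Any algorithm with cost at most $B$ has, on some such instance, error at least $\min\{SB^{-1/3},mr\}/(256\bar m)$.*

In these instances the average of $\|G_2\|_2/\mathbb EG_2$ over the observations is at most $2$, yet the rate is no better than $B^{-1/3}$.

## 5 Extension: Unbiased Estimation of the Log-Likelihood

Model comparison and score-function variational gradients need $\log p$ itself. The same walk provides it, without using $G_1$.

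Run Algorithm 1 with $N=\infty$. Let $E_1,E_2,\dots$ be independent standard exponential variables, and let $\gamma_E$ be Euler's constant. Set

$$\alpha_n=\frac{w(|R_{n-1}|)}{|R_{n-1}|},\qquad t_n=\sum_{i=1}^n\alpha_iE_i,\qquad \hat\ell=-\gamma_E-\sum_{n=1}^\tau(R_{n-1}-R_n)\log t_n.$$

**Theorem 8.** *If $\mathbb EG_2=p>0$ and $\mathbb EG_2^2\le\phi(p)$, then*

$$\mathbb E\hat\ell=\log p,\qquad \mathbb E\tau\le20\rho(p),\qquad \operatorname{Var}\hat\ell\le340\rho(p).$$

**Corollary 9.** *Fix $\theta$, let the hypotheses of Theorem 8 hold for all $z$, and put $\kappa=\int\rho(p(z;\theta))\,\mu(dz)$.*

*(a) If $\kappa<\infty$, then $\hat\ell$ computed at $z\sim\mu$ is unbiased for $L(\theta)$. Its expected cost is at most $20\kappa$ and its variance is at most $343\kappa$.*

*(b) Any estimator of $L(\theta)$ that uses at most $B$ samples of $G_2$ in expectation has mean absolute error at least $\mathcal E_B(\theta)/32$ on some instance with envelope $4\phi$ and likelihood within a factor $e^{1/8}$ of $p$.*

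Since $\sqrt B\,\mathcal E_B(\theta)$ increases to $\kappa$, the condition $\kappa<\infty$ is necessary and sufficient for the canonical Monte Carlo rate in this nested problem.

## 6 Examples

Let the data be i.i.d. from the model at $\theta^\circ$, and suppose that

$$\mathbb P\{\rho(p(Y;\theta^\circ))\ge x\}\asymp x^{-\beta}\qquad(x\to\infty).$$

Suppose also that Assumptions 1–3 hold with fixed constants, with probability tending to one. A natural target is a simulation error of the same order $T^{-1/2}$ as the statistical error.

Because scores are bounded, (1) lets us replace $\theta^*$ by $\theta^\circ$ at the price of a constant factor. The quantities $\mathcal E_B$ and $\pi(x)$ then become averages of i.i.d. variables in $[0,1]$. By Chebyshev's inequality, they have the order of their means whenever those means are much larger than $1/T$. Theorems 2 and 4, and Proposition 6 with $x=B^{1/(\beta+2)}$, give the following orders.

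| Tail index | Optimal error | Optimal budget for error $T^{-1/2}$ | Preassigned budget is at least |
|---|---|---|---|
| $\beta\ge2$ | $B^{-1/2}$ | $T$ | $T$ |
| $1<\beta<2$ | $B^{-1/2}$ | $T$ | $T^{1/2+1/\beta}$ |
| $\beta=1$ | $B^{-1/2}\log B$ | $T\log^2T$ | $T^{3/2}$ |
| $\beta<1$ | $B^{-\beta/2}$ | $T^{1/\beta}$ | $T^{1/2+1/\beta}$ |

The lower bounds in this table are worst cases over admissible instances.

**GLR estimators.** Let $Y=X+\theta$, where $X$ has a logistic or Student $t_\nu$ density $f$. Integration by parts gives the unbiased estimators

$$G_2=\mathbb I\{X+\theta\le y\}\frac{f'(X)}{f(X)},\qquad G_1=-\mathbb I\{X+\theta\le y\}\frac{f''(X)}{f(X)}.$$

These and the score are bounded, so a constant envelope applies. The curvature conditions hold on a small interval around $\theta^\circ$, with probability tending to one. Logistic data have $\beta=1$, and Student data have $\beta=\nu/(\nu+1)$. Algorithm 2 saves a factor $\sqrt T/\log^2T$ in the first case and $\sqrt T$ in the second, relative to the worst case of any preassigned method.

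**Discrete outputs.** Let $Y=g(X)$, where $X$ has density $f(\cdot;\theta)$. Take $G_2=\mathbb I\{g(X)=y\}$ and $G_1=G_2\nabla_\theta\log f(X;\theta)$. If $\mathbb E[\|\nabla_\theta\log f\|^2\mid Y]\le S^2$, then Assumption 1 holds with $\phi(x)=x$.

Averaged over $Y$, Algorithm 1 costs at most $20\sum_y\sqrt{p(y)}$ runs. Simulating until a match costs as many runs as there are possible outputs. For geometric tails the first cost is finite and the second is infinite.

## 7 Conclusion

Under a known noise envelope, the simulation cost of maximum likelihood is determined by a truncated first moment of the relative noise. The residual walk attains it without a likelihood floor, a second time scale or stored trackers.

The optimization results assume bounded scores and a curvature condition. The lower bounds concern algorithms that see only unbiased estimates, so methods that exploit a particular simulator's structure may do better. For PDE we prove only the upper bound. The constants have not been optimized, and we report no numerical experiments.

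## Appendix A. Proofs for the Score Estimator

Fix $(z,\theta)$. Write $\sigma=\sqrt{\phi(p)}$, $\rho=\sigma/p\ge1$, $r_n=|R_{n-1}|$ and $u_n=\sigma w(r_n)$.

By (2), $w$ is nondecreasing and $w(\rho)=1/(8\sigma)$. Also $w(r)/r=x/(8\phi(x))$ with $x=\rho^{-1}(r)$, so $w(r)/r$ is nonincreasing. Therefore

$$u_n\le\frac18\ \text{ if } r_n\le\rho,\qquad\quad \frac18\le u_n\le\frac{r_n}{8\rho}\ \text{ if } r_n>\rho.\tag{3}$$

The variable $\lfloor x+U_n\rfloor$ lies on the integers adjacent to $x$ and has mean $x$. Hence

$$R_n=R_{n-1}-W_nG_{2,n}+\eta_n,\tag{4}$$

where $\eta_n$ has mean zero and variance at most $5/4$, given the past and the $n$th run. By (3) and induction, every $R_{n\wedge\tau}$ is square integrable.

Let $(\mathcal F_n)$ be the filtration of the walk. We allow $\mathcal F_0$ to contain extra independent variables.

**Lemma 10.** *We have $\mathbb E\tau\le20\rho$. For every stopping time $\nu\le\tau$ and every integer $k\ge1$,*

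$$\mathbb E|R_\nu|\le2,\qquad \mathbb E\,\#\{n\le\nu:r_n=k\}\le4,\tag{5}$$

$$\mathbb ER_\nu^2+15\,\mathbb E\sum_{n\le\nu}u_n^2\le1+\tfrac32\,\mathbb E\nu.\tag{6}$$

**Proof.** First take $\nu$ bounded. Condition on $\mathcal F_{n-1}$, with $r_n=r\ge1$ and $u_n=u$. Put $X=G_{2,n}/\sigma$, so that $\mathbb EX=1/\rho$ and $\mathbb EX^2\le1$.

The variable $Q=\operatorname{sgn}(R_{n-1})R_n$ is an unbiased rounding of $r-uX$ plus an independent fair sign $\varepsilon$. Thus $\mathbb EQ=r-u/\rho$ and $|R_n|=Q+2Q^-$. The map $x\mapsto x^-$ is linear between integers, so the mean overshoot is

$$o(r):=\mathbb EQ^-=\mathbb E(uX-r-\varepsilon)^+.$$

*Overshoots.* For $r\le\rho$, use $u\le1/8$ and $r+\varepsilon\ge0$ to get

$$\sum_{1\le r\le\rho}o(r)\le\frac12\,\mathbb E\frac{|X|}8+\sum_{j\ge1}\mathbb E\Big(\frac{|X|}8-j\Big)^+\le\frac1{16}+\frac1{128}=\frac9{128}.\tag{7}$$

For $r>\rho$ we have $r\ge2$, so $r+\varepsilon\ge r/2$. The inequality $(x-b)^+\le x^2/(4b)$ and (3) give

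$$o(r)\le\frac{u^2}{2r}\le\frac u{16\rho}.\tag{8}$$

*Drift and visits.* Let $A=1+2\,\mathbb E\sum_{n\le\nu}o(r_n)$, which is finite. Summing the drift of $|R_n|$ gives

$$\mathbb E|R_\nu|+\frac1\rho\,\mathbb E\sum_{n\le\nu}u_n=A.\tag{9}$$

The function $f(x)=\min\{x,k\}$ is concave and nondecreasing, and $f(|Q|)\le f(Q)+2Q^-$. Jensen's inequality, applied conditionally on $\varepsilon$, yields

$$\mathbb Ef(Q)\le\mathbb Ef(r+\varepsilon)=f(r)-\tfrac12\mathbb I\{r=k\}.$$

Summing over $n\le\nu$ and using $f(|R_\nu|)\ge0$, we obtain

$$\mathbb E\,\#\{n\le\nu:r_n=k\}\le2A.\tag{10}$$

*Closing the estimate.* Combine (7) with (10), and (8) with (9). This gives

$$A\le1+2\cdot2A\cdot\frac9{128}+2\cdot\frac A{16}=1+\frac{13}{32}A.$$

Hence $A\le2$, and (5) follows.

The expected number of steps with $r_n\le\rho$ is now at most $4\rho$. By (3) and (9), the expected number with $r_n>\rho$ is at most $16\rho$. Taking $\nu=\tau\wedge N$ and letting $N\to\infty$ gives $\mathbb E\tau\le20\rho$.

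*Second moment.* By (4), $\mathbb EQ^2-r^2\le-2ru/\rho+u^2+5/4$. If $r>\rho$, then $r/\rho\ge8u$. If $r\le\rho$, then $16u^2\le1/4$. In both cases

$$\mathbb EQ^2-r^2\le-15u^2+\tfrac32,$$

and summing proves (6).

Fatou's lemma and monotone convergence extend (5) and (6) to all stopping times $\nu\le\tau$. ∎

**Proof of Theorem 1.** Take $N<\infty$ and $\nu=\tau\wedge N$. By (5), the expected number of steps with $r_n\le\sqrt N$ is at most $4\sqrt N$. By (5) and Markov's inequality, each step has $r_n>\sqrt N$ with probability at most $2/\sqrt N$. Hence $n_N\le\min\{20\rho,6\sqrt N\}$.

Since $n_N\ge1$, (6) gives

$$\mathbb ER_\nu^2\le\tfrac52n_N,\qquad \mathbb E\sum_{n\le\nu}u_n^2\le\tfrac16n_N.$$

By (4), the process $Z_n=D_n+sR_n-s$ has increments $W_n(G_{1,n}-sG_{2,n})+s\eta_n$. These have conditional mean zero and conditional second moment at most $S^2(4u_n^2+5/4)$. So $\mathbb EZ_\nu=0$ and $\mathbb E\|Z_\nu\|^2\le2S^2n_N$.

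Now $D-s=Z_\nu-sR_\nu$. Therefore

$$\|D-s\|_2\le\big(\sqrt2+\sqrt{5/2}\big)S\sqrt{n_N}\le3S\sqrt{n_N}.$$

The residual $R_\nu$ vanishes unless $\tau>N$, and $\mathbb P(\tau>N)\le n_N/N$. The Cauchy–Schwarz inequality gives

$$\|\mathbb ED-s\|\le S\sqrt{\mathbb ER_\nu^2\ \mathbb P(\tau>N)}\le\frac{2Sn_N}{\sqrt N}.$$

Finally, the martingale $Z_{\tau\wedge N}$ has second moments at most $40S^2\rho$. As $N\to\infty$ it converges in $\mathbb L^2$ to $Z_\tau=D_\tau-s$. This proves the claims for $N=\infty$. ∎

## Appendix B. Proofs of the Convergence Rates

**Proof of Theorem 2.** Let $\mathcal G_k$ be the history after $k$ iterations. Let $c_k\le N$ be the cost of iteration $k$, and set

$$\bar c_k=\mathbb E[c_k\mid\mathcal G_{k-1}],\qquad b_k=\mathbb E[D^{(k)}\mid\mathcal G_{k-1}]-F(\theta_{k-1}).$$

Averaging Theorem 1 over $z_k$ gives

$$\bar c_k\le\bar\kappa:=20\sqrt B\,\bar{\mathcal E}_B,\qquad\|b_k\|\le\frac{2S\bar c_k}{\sqrt N},\qquad\mathbb E[\|D^{(k)}\|^2\mid\mathcal G_{k-1}]\le16S^2\bar c_k.\tag{11}$$

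*Step 1: growth of the rescaled error.* Put

$$e_k=\theta_k-\theta^*,\qquad x_k=ke_k,\qquad \zeta_k=e_{k-1}+\frac{D^{(k)}-b_k}m.$$

Projection is nonexpansive, so $\|x_k\|\le\|x_{k-1}+\zeta_k\|+\|b_k\|/m$.

The conditional mean of $\zeta_k$ is $e_{k-1}+F(\theta_{k-1})/m$. By Assumption 2, its inner product with $e_{k-1}$ is nonpositive, and its squared norm is at most $\|F(\theta_{k-1})\|^2/m^2\le S^2/m^2$. With (11), this gives $\mathbb E[\|\zeta_k\|^2\mid\mathcal G_{k-1}]\le17(S/m)^2\bar c_k$.

Fix stopping times $I\le J\le K$. For $k\ge I$ define

$$a_k=\|x_I\|+\frac1m\sum_{I<i\le k}\|b_i\|,\qquad y_k=(\|x_k\|-a_k)^+.$$

Let $\bar x$ be the projection of $x_{k-1}$ onto the centered ball of radius $a_{k-1}$. Then $y_k\le\|x_{k-1}-\bar x+\zeta_k\|$. The vector $x_{k-1}-\bar x$ has norm $y_{k-1}$ and is a nonnegative multiple of $e_{k-1}$. Hence

$$\mathbb E[y_k^2\mid\mathcal G_{k-1}]\le y_{k-1}^2+17(S/m)^2\bar c_k.\tag{12}$$

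The total cost is below $8N$. So, given the history at any stopping time, the remaining sum of the $\bar c_k$ up to $K$ has mean at most $8N$. Let $V=\sum_{I<k\le K}\bar c_k$. Using $V^2\le2\sum_k\bar c_k\sum_{j\ge k}\bar c_j$, we get

$$\mathbb E[V\mid\mathcal G_I]\le8N,\qquad\mathbb E[V^2\mid\mathcal G_I]\le128N^2.$$

By (11), $(\|x_J\|-\|x_I\|)^+\le y_J+2SV/(m\sqrt N)$. Since $y_I=0$, summing (12) yields

$$\mathbb E\big[\{(\|x_J\|-\|x_I\|)^+\}^2\,\big|\,\mathcal G_I\big]\le C(S/m)^2N.\tag{13}$$

*Step 2: the number of iterations.* Let $K_1$ be the first iteration at which the total cost reaches $3N$, and let $K_2=K-K_1$. The first $K_1$ iterations cost less than $4N$, so the remaining $K_2$ cost more than $3N$.

For $\lambda>0$, convexity gives

$$\mathbb E[e^{\lambda c_k/N}\mid\mathcal G_{k-1}]\le\exp\{(e^\lambda-1)\bar\kappa/N\}.$$

Suppose $h=t\bar\kappa/N<1$, and take $e^\lambda=3/h$. The probability that $\lfloor t\rfloor$ consecutive iterations cost at least $3N$ is then at most $e^3(h/3)^3\le h^3$.

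Thus $\mathbb P(K_1\le t)$ and $\mathbb P(K_2\le t\mid\mathcal G_{K_1})$ are both at most $\min\{1,(t\bar\kappa/N)^3\}$. Integrating against $2t^{-3}dt$ gives

$$\mathbb EK_1^{-2}\le3(\bar\kappa/N)^2,\qquad\mathbb E[K_2^{-2}\mid\mathcal G_{K_1}]\le3(\bar\kappa/N)^2.\tag{14}$$

*Step 3: decoupling.* We have

$$\|e_K\|=\frac{\|x_K\|}K\le\frac{\|x_{K_1}\|}{K_2}+\frac{(\|x_K\|-\|x_{K_1}\|)^+}{K_1}.$$

In each term, one of the two factors is $\mathcal G_{K_1}$-measurable. Apply (14), together with (13) for $(I,J)=(0,K_1)$ and $(K_1,K)$, recalling that $x_0=0$. This gives $\|e_K\|_2\le C(S/m)\bar\kappa/\sqrt N$. The theorem follows because $N\ge B/16$. ∎

**Proof of Theorem 3.** The score bound makes $\log p(z;\cdot)$ an $S$-Lipschitz function. By (1),

$$\rho(p(z;\theta))\le e^{S\|\theta-\tilde\theta\|}\,\rho(p(z;\tilde\theta))\qquad(\theta,\tilde\theta\in\Theta).\tag{15}$$

Suppose $\|\theta'-\theta^*\|\le1/S$. Then the second feasible set contains $\theta^*$ and lies within distance $2/S$ of it. Theorem 2, (15) and $\mathcal E_{\lfloor B/2\rfloor}\le2\mathcal E_B$ bound the conditional error by $C(S/m)\mathcal E_B(\theta^*)$.

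Otherwise,

$$\|\hat\theta-\theta^*\|\le\|\theta'-\theta^*\|+1/S\le2S\|\theta'-\theta^*\|^2.$$

By Theorem 2, the mean of the right side is at most $CS^3m^{-2}\bar{\mathcal E}_B^{\,2}$.

Assumption 2 and $\|F\|\le S$ imply $\|\theta-\theta^*\|\le S/m$ on $\Theta$. Hence $\bar{\mathcal E}_B\le e^{S^2/m}\mathcal E_B(\theta^*)$ by (15). Dominated convergence gives $\mathcal E_B(\theta^*)\to0$, which proves the last claim. ∎

## Appendix C. Proofs of the Lower Bounds

Write $\rho_*(z)=\rho(p(z;\theta^*))$, and let

$$\psi(x)=\langle v,x\rangle\,\{(1-\|x\|^2)^+\}^2.$$

This function is continuously differentiable and vanishes outside the unit ball. For $a=\|x\|<1$,

$$\nabla\psi=(1-a^2)\{(1-a^2)I-4xx^\top\}v,\qquad\|\nabla^2\psi\|\le12a(1-a^2)+8a^3\le8.$$

It follows that $|\psi(x)|\le\min\{1,\|x\|\}$, that $\|\nabla\psi\|\le1$, and that $\nabla\psi$ is $8$-Lipschitz.

Let $\delta(z)\in[0,1]$ have mean $\bar\delta=\int\delta\,d\mu\in(0,mr/S]$. Define

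$$p_1(z;\theta)=p(z;\theta)\exp\{\tfrac18\delta(z)\,\psi(S(\theta-\theta^*))\}.$$

For $j\in\{0,1\}$, let a run in instance $j$ return

$$(G_1,G_2)=(\nabla p,\,p)+\xi\,(\nabla p_1-\nabla p,\ p_1-p),\qquad\text{where }\mathbb E\xi=j.\tag{16}$$

Then instance 0 has likelihood $p$, and instance 1 has likelihood $p_1$.

**Lemma 11.** *Under Assumption 3, the following hold.*

*(a) The likelihood $p_1$ has scores bounded by $2S$. Its average log-likelihood $L_1$ is $m/2$-strongly concave and depends on $\delta$ only through $\bar\delta$.*

*(b) Both instances satisfy*

$$\|G_2\|_2\le p\,(1+\delta\|\xi\|_2/7),\qquad\|G_1\|_2\le Sp\,(1+2\delta\|\xi\|_2/7).$$

*They are admissible if $\delta(z)\|\xi\|_2\le2\rho_*(z)$ for all $z$.*

*(c) If the laws of an algorithm's output under the two instances are within total variation $1/2$, then its error on one of them is at least $S\bar\delta/(256\bar m)$.*

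**Proof.** (a) The score changes by at most $S/8$. We have

$$L_1=L+\tfrac18\bar\delta\,\psi(S(\theta-\theta^*)).$$

The gradient of the added term has Lipschitz constant $\bar\delta S^2\le mrS\le m/2$.

(b) Since $e^{1/8}/8<1/7$, we have $|p_1-p|\le p\delta/7$ and $\|\nabla p_1-\nabla p\|\le2Sp\delta/7$. This gives the two moment bounds.

The noise term in (16) vanishes unless $\|\theta-\theta^*\|\le1/S$. In that region, (15) gives $\rho_*\le e\,\rho(p)$. With $\sigma^2=\phi(p)\ge p^2$, we obtain

$$\|G_2\|_2\le(1+2e/7)\sigma<1.8\sigma,\qquad\|G_1\|_2\le(1+4e/7)S\sigma<2.6S\sigma.$$

Also $\phi(p)\le e^{1/8}\phi(p_1)$. Hence Assumption 1 holds with $(4\phi,2S)$ in both instances.

(c) Let $\theta_1^*$ maximize $L_1$. Put $g=S\bar\delta/8$ and $t=g/(2\bar m)$. Then $t\le r$, so $St\le1/2$ and $\psi(Stv)\ge St/2$. Since $L(\theta_1^*)\le L(\theta^*)$,

$$g\|\theta_1^*-\theta^*\|\ge L_1(\theta_1^*)-L(\theta^*)\ge L_1(\theta^*+tv)-L(\theta^*)\ge\frac{gt}2-\frac{\bar mt^2}2=\frac{g^2}{8\bar m}.$$

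The two maximizers are therefore at least $S\bar\delta/(64\bar m)$ apart. The two output laws share mass at least $1/2$. By the triangle inequality, the two errors sum to at least half this distance. ∎

In each application below, we multiply $\delta$ by a constant at most one, if needed, so that its mean becomes $\min\{\bar\delta,mr/S\}$.

For $0<\gamma\le1/2$, a *$\gamma$-coin* takes the values $\pm1/\gamma$ with probabilities $(1\pm j\gamma)/2$ in instance $j$. It has mean $j$ and $\mathbb L^2$ norm $1/\gamma$. The relative entropy of its law in instance 1 with respect to instance 0 is at most $\gamma^2$.

By the chain rule, an algorithm that sees $n$ independent coins in expectation accumulates relative entropy at most $n\gamma^2$. If $n\gamma^2\le1/4$, Pinsker's inequality bounds the total variation by $1/2$.

**Proof of Theorem 4.** Take $\delta=\min\{1,\rho_*/\sqrt B\}$ and $\gamma=1/(2\sqrt B)$. In each run, use one $\gamma$-coin $\xi$ for all $(z,\theta)$. Then $\delta\|\xi\|_2\le2\rho_*$, $\bar\delta=\mathcal E_B(\theta^*)$ and $B\gamma^2=1/4$. Revealing a run at every $(z,\theta)$ reveals nothing beyond its coin. Lemma 11 completes the proof. ∎

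**Proof of Theorem 5.** The upper bound follows from Theorem 2 and the fact that $\Theta$ has diameter $2r$.

For the lower bound, center $\Theta$ at zero and take

$$p(z;\theta)=2q(z)\,e^{-m\|\theta\|^2}.$$

Its score is at most $2mr\le S/2$. By (1), its relative noise for the envelope $\phi/4$ is at least $\rho(q)/4\ge1$. So Assumption 3 holds with $(\phi/4,\,S/2,\,2m)$ in place of $(\phi,S,m)$, with $\bar m=2m$, and with radius $r$.

Since $mr^2\le1/4$, every admissible likelihood is at least $2e^{-3/8}q\ge q$. Thus every admissible instance lies in $\mathcal P$, and Theorem 4 gives the bound $c\Delta_B$. ∎

**Proof of Proposition 6.** Let $A=\{z:\rho_*(z)\ge x\}$ and $\pi=\pi(x)$. We may assume $\pi>0$. Take

$$\delta=\mathbb I_A\min\Big\{1,\frac x{\sqrt{B\pi}}\Big\},\qquad\gamma=\frac12\min\Big\{1,\frac1{\sqrt{B\pi}}\Big\}.$$

Use $\gamma$-coins that are independent across runs and observations. Then $\delta/\gamma\le2\rho_*$, so both instances are admissible. Outside $A$, the two instances return the same deterministic values.

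Now relabel the observations by a uniform random permutation. This changes neither $L$ nor $L_1$. The list of queries is independent of the permutation, so its expected number of entries in $A$ is at most $B\pi$. Conditioning on the list and the permutation, and then averaging, bounds the relative entropy by $B\pi\gamma^2\le1/4$.

The argument of Lemma 11(c) therefore applies to the two mixtures, with $\bar\delta=\min\{\pi,\,x\sqrt{\pi/B}\}$. Some permutation has error at least the average. ∎

**Proof of Proposition 7.** In instance 0, take $\xi=0$. In instance 1, choose $z_0$ uniformly and take $\delta=\mathbb I\{z=z_0\}$. Let $\xi=2T^2$ with probability $1/(2T^2)$, and $\xi=0$ otherwise.

Then $\|\xi\|_2=\sqrt2\,T$. Lemma 11(b) and $p\le e^{1/8}p_1$ give the stated moment bounds for $T\ge2$.

Couple the two executions until the first nonzero $\xi$ at $z_0$. The queries in instance 0 are independent of $z_0$, so on average at most $B/T=T^2$ of them fall there. The executions therefore differ with probability at most $1/2$. Apply Lemma 11(c) to instance 0 and the mixture over $z_0$, with $\bar\delta=1/T=B^{-1/3}$. ∎

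## Appendix D. Proofs for the Log-Likelihood

**Proof of Theorem 8.** The cost bound is in Lemma 10, which does not involve $G_1$. Define

$$h(t)=\int_0^\infty\frac{e^{-x}}{x+pt}\,dx,\qquad H(t)=\int_0^th(x)\,dx.$$

The function $h$ is positive and decreasing, and $h'=ph-1/t$. We use two standard facts about the exponential integral (Abramowitz and Stegun, 1964, 5.1.11 and 5.1.20):

$$\lim_{t\downarrow0}\{h(t)+\log(pt)\}=-\gamma_E,\qquad h(t)\le\log\Big(1+\frac1{pt}\Big).$$

The first fact and the differential equation give $h(t)-pH(t)=-\gamma_E-\log(pt)$.

*Step 1: a martingale.* Put $d_n=R_{n-1}-R_n$ and $I_n=H(t_n)-H(t_{n-1})$. Since $R_0=1$ and $R_\tau=0$, summation by parts gives

$$\hat\ell-\log p=\sum_{n\le\tau}\chi_n,\qquad\chi_n=d_nh(t_n)-pR_{n-1}I_n.$$

Let $\mathbb E'$ denote expectation given the walk and the clock through step $n-1$. Under $\mathbb E'$, the variables $d_n$ and $t_n$ are independent, and $\mathbb E'd_n=p\alpha_nR_{n-1}$. The holding time is exponential with mean $\alpha_n$, so for $f\ge0$,

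$$\mathbb E'\int_{t_{n-1}}^{t_n}f(x)\,dx=\alpha_n\,\mathbb E'f(t_n).\tag{17}$$

In particular, $\mathbb E'I_n=\alpha_n\mathbb E'h(t_n)$ and $\mathbb E'I_n^2=2\alpha_n\mathbb E'[I_nh(t_n)]$. These are finite because the singularity of $h$ at zero is logarithmic. Expanding the square shows that

$$\mathbb E'\chi_n=0,\qquad\mathbb E'\chi_n^2=\mathbb E'[d_n^2h(t_n)^2].$$

By the $\mathbb L^2$ martingale convergence theorem, it now suffices to prove

$$\int h^2\,d\Gamma\le340\rho,\qquad\text{where }\ \Gamma(t)=\mathbb E\sum_{n\le\tau}d_n^2\,\mathbb I\{t_n\le t\}.\tag{18}$$

*Step 2: counting early steps.* Let $\nu(t)=\#\{n\le\tau:t_n\le t\}$. This is a stopping time once all the $E_i$ are placed in $\mathcal F_0$, so Lemma 10 applies to it.

Put $l=\rho(1/t)$. By (2), $w(l)=t/(8l)$. By (5), steps with $r_n\le l$ contribute at most $4l$ to $\mathbb E\nu(t)$. For the other steps, $1/\alpha_n\le r_n/w(l)$. By (17) with $f=\mathbb I_{[0,t]}$, and then (5), they contribute at most

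$$\frac1{w(l)}\int_0^t\mathbb E|R_{\nu(x)}|\,dx\le16\,l.$$

When $pt\le1$, (1) gives $l\le\rho\sqrt{pt}$. Together with $\mathbb E\tau\le20\rho$, this shows

$$\mathbb E\nu(t)\le20\rho\min\{1,\sqrt{pt}\}.$$

*Step 3: the variance.* We have $\mathbb ER_{\nu(t)}^2\ge\mathbb P\{\nu(t)=0\}\ge1-\mathbb E\nu(t)$. So (6) gives $\mathbb E\sum_{n\le\nu(t)}u_n^2\le\mathbb E\nu(t)/6$. By (4),

$$\Gamma(t)\le\big(\tfrac16+\tfrac54\big)\mathbb E\nu(t)\le30\rho\min\{1,\sqrt{pt}\}.$$

Since $h^2$ is decreasing, replacing $\Gamma$ by this upper bound can only increase the integral in (18). Substituting $y=\sqrt{pt}$ gives

$$\int h^2\,d\Gamma\le30\rho\int_0^1\log^2(2/y^2)\,dy=30\rho\,(\log^22+4\log2+8)\le340\rho.\qquad∎$$

**Proof of Corollary 9.** (a) Let $\bar p=\rho^{-1}(1)$. By (1), $0\le\log(\bar p/p)\le2\log\rho(p)$. Since $4\log^2x\le3x$ for $x\ge1$, we get $\operatorname{Var}_\mu(\log p)\le3\kappa$. Now apply Theorem 8 and the law of total variance.

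(b) Take $\delta=\min\{1,\rho(p)/\sqrt B\}$ and $p_1=pe^{\delta/8}$. Let $G_2=p+\xi(p_1-p)$, where $\xi$ is a $\gamma$-coin with $\gamma=1/(2\sqrt B)$. As in Lemma 11(b), both instances have envelope $4\phi$. Their average log-likelihoods differ by $\mathcal E_B(\theta)/8$, and the output laws are within total variation $1/2$. One of the two errors is therefore at least $\mathcal E_B(\theta)/32$. ∎

## References

M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

J. H. Blanchet, N. Chen and P. W. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*, 2015.

J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

M. Broadie, Y. Du and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57, 2011.

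S. Chatterjee, J. Duchi, J. Lafferty and Y. Zhu. Local minimax complexity of stochastic convex optimization. *Advances in Neural Information Processing Systems*, 2016.

N. Chopin, F. R. Crucinio and S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30, 1959.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, second edition. Wiley, 1971.

M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 2019.

T. Goda, T. Hironaka, W. Kitade and A. Foster. Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs. *SIAM Journal on Scientific Computing*, 44, 2022.

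V. A. Hajivassiliou and D. L. McFadden. The method of simulated scores for the estimation of LDV models. *Econometrica*, 66, 1998.

Z. He, Z. Xu and X. Wang. Unbiased MLMC-based variational Bayes for likelihood-free inference. *SIAM Journal on Scientific Computing*, 44, 2022.

H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *Symposium on Discrete Algorithms*, 2021.

S. Lee, Y. Liao, M. H. Seo and Y. Shin. SAUSS: Stochastic approximation with unbiased simulated scores for limited dependent variable models. arXiv:2608.25304, 2026.

Z. Li, Z. Lin and Y. Peng. Beyond likelihood ratio bias: Nested multi-time-scale stochastic approximation for likelihood-free parameter estimation. arXiv:2411.12995, 2024.

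S. Moka, D. P. Kroese and S. Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843, 2019.

J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97, 1934.

S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2027.

Y. Peng, M. C. Fu, J.-Q. Hu and B. Heidergott. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research*, 66, 2018.

Y. Peng, M. C. Fu, B. Heidergott and H. Lam. Maximum likelihood estimation by Monte Carlo simulation: Toward data-driven stochastic modeling. *Operations Research*, 68, 2020.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

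B. van Opheusden, L. Acerbi and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. arXiv:2001.03985, 2020.

W. Xiong, C. Ye, B. Liao, H. Dong, X. Xu, C. Monz, J. Bian, N. Jiang and T. Zhang. Reinforce-Ada: An adaptive sampling framework under non-linear RL objectives. arXiv:2510.04996, 2025.
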